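\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[a4paper,margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\GG{\mathcal{G}}
\def\BB{\mathcal{B}}

\begin{document}

\title{The Sharp Lower Tail and Exact Failure Probability of\\
Sparse sub-Gaussian Random Matrices on a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized matrix decompositions need a random $k\times n$ matrix $\Omega$ that
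does not shrink any vector of a given $r$-dimensional subspace $U$ too much. We
determine how often this fails when the entries are i.i.d., centered
sub-Gaussian with probability $p$ and zero otherwise. If $k\ge(1+\e)r$ and
$pk\ge C$, then for every $U$ and every $t\ge0$ the probability that $\Omega$
maps some unit vector of $U$ to length at most $t$ is no more than $1+\e$ times
the probability that one of $r$ fixed columns has length at most $Ct$. The
density $p$ may be as large as $1-\e$ for Gaussian entries and $2/3-\e$ for signs.
The bound is attained up to the factors $1+\e$ and $C$. It gives the required
number of rows with its sharp leading constant, and the asymptotically exact
worst-case probability of a loss of rank, including the critical window
$pk=\log r+\mathcal O(1)$.
\end{abstract}

\section{Introduction}

A random linear map can lower the dimension of a set of vectors while nearly
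keeping their lengths \cite{JL}. Randomized decomposition algorithms apply this
principle to a whole subspace: the input is multiplied by a random matrix, and
the small product is decomposed \cite{HMT}. For constant-factor error bounds the
essential requirement is one-sided \cite{CEMT}. The quantity
\[
\sigma_U(\Omega)=\min_{x\in U,\ \|x\|=1}\|\Omega x\|
\]
has to be bounded from below, where $\Omega$ is the random $k\times n$ matrix and
$U\subset\R^n$ is a fixed subspace of dimension $r$.

The multiplication is fast when $\Omega$ is sparse. Aizenbud and Averbuch
\cite{AA} studied i.i.d.\ entries that equal a centered sub-Gaussian variable $Z$
with probability $p$ and vanish otherwise. Their main theorem
\cite[Theorem 3.5]{AA} assumes
\begin{equation}\label{eq:AA}
k>D\log(1/p)\,(r+p^{-3})
\end{equation}
and gives, with high probability, a lower bound on $\sigma_U(\Omega)$ of order at
most $p\sqrt k$. (Their matrix is our $\Omega/\sqrt p$.) The typical length of
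$\Omega x$ for a unit vector $x$ is $\sqrt{pk}$.

Three groups of results describe what is now known.
\begin{enumerate}
\item \emph{Two-sided embeddings.} For sparse sign matrices, Cohen \cite{Cohen}
obtained $\mathcal O(r\log r)$ rows with $\mathcal O(\log r)$ non-zeros per column.
Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR} obtained $(1+\e)r$ rows
with $\mathcal O_\e(\log^4r)$ non-zeros per column. Tikhomirov \cite{Tik} bounded
the norm on $U$ at logarithmic sparsity. Heidary \cite{Hei} proved the conjecture
of Nelson and Nguyen \cite{NN} for the SparseStack distribution.
\item \emph{One-sided embeddings.} The closest result to ours is due to Tropp
\cite{Tropp25}; see also \cite{Tropp26}. For sparse sign matrices it gives
$\sigma_U(\Omega)\ge c\sqrt{pk}$ with probability $1-\delta$ once $k$ exceeds a
large constant times $\max\{r,p^{-1}\log(r/\delta)\}$. SparseStack, whose columns
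have a fixed number of non-zeros and cannot vanish, behaves differently.
There constant sparsity fails \cite{HRT}, while sparsity
$\mathcal O(\sqrt{\log r})$ suffices \cite{Ber}.
\item \emph{The case $U=\R^n$.} For square matrices with sparse Bernoulli entries,
singularity is asymptotically caused by a zero row or column
\cite{BR,LT,Huang,JSS}. Bounds for sparse rectangular matrices are given in
\cite{DZ}.
\end{enumerate}
The first two groups treat every subspace, but lose at least constant factors in
$k$ and in the exponent of the failure probability. The exact probabilities in
the third group concern a single subspace.

We obtain this kind of precision for all subspaces and all thresholds at once.
Let $\omega_1,\dots,\omega_n$ be the columns of $\Omega$, and let
$p_*=1/(1+\max_y\P(Z=y))$. Thus $p_*=1$ for Gaussian $Z$, $p_*=2/3$ for signs, and
always $p_*>1/2$. Theorem \ref{thm:main} states that if $k\ge(1+\e)r$ and
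$C/k\le p\le p_*-\e$, then for all $t\ge0$
\begin{equation}\label{eq:intro}
\P\Big(\min_{j\le r}\|\omega_j\|\le t\Big)\le
\sup_{\dim U=r}\P\big(\sigma_U(\Omega)\le t\big)\le
(1+\e)\,\P\Big(\min_{j\le r}\|\omega_j\|\le Ct\Big).
\end{equation}
Here $C$ depends only on $\e$ and on the law of $Z$, which need not be symmetric
or bounded. In this range of $p$, it follows that
$\sigma_U(\Omega)\ge c\sqrt{pk}$ with probability at least $1-\delta$ as soon as
\begin{equation}\label{eq:dim}
k\ge(1+\e)\max\Big\{r,\ \frac{\log(r/\delta)}{\log(1/(1-p))}\Big\}.
\end{equation}
This replaces Eq.~\eqref{eq:AA}, and both terms have the best possible leading
constant. At $t=0$, Eq.~\eqref{eq:intro} determines the worst-case probability of
a loss of rank up to a factor $1+o(1)$. For $pk=\log r+x$ this probability tends
to $1-\exp(-e^{-x})$. Our result concerns the lower tail only. It does not give
the distortion close to one that \cite{Tropp25,Hei} obtain with more rows and
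more non-zeros.

Section \ref{sec:prelim} collects the tools. Section \ref{sec:main} proves
Eq.~\eqref{eq:intro} and its consequences, and Section \ref{sec:svd} applies them
to low rank approximation.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\nnz(y)$ for the number of non-zero entries of $y$. The
positive and negative parts of a symmetric matrix $Y$ are $Y_+$ and $Y_-$, so that
$Y=Y_+-Y_-$.

Given $U$, let $V$ be an $n\times r$ matrix whose columns are an orthonormal basis
of $U$. Denote its rows by $u_1^*,\dots,u_n^*$ and put $\ell_j=\|u_j\|^2$. Then
$\sum_ju_ju_j^*=I$, $\sum_j\ell_j=r$, and $x_j^2\le\ell_j$ for every unit $x\in U$.

\subsection{Nets and Concentration Inequalities}

For $0<\rho\le1$, a subset of the unit ball of an $r$-dimensional space contains a
$\rho$-net of itself with at most $(1+2/\rho)^r\le(3/\rho)^r$ points. We also use
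three classical inequalities.

\begin{theorem}[Bousquet \cite{Bou}; {\cite[Theorem 12.5]{BLM}}]\label{thm:bou}
Let $v_1,\dots,v_k$ be i.i.d.\ and let $\mathcal F$ be a countable class of
functions with $f\le1$, $\E f(v_1)=0$ and $\E f(v_1)^2\le\tau^2$. Put
$Y=\sup_{f\in\mathcal F}\sum_if(v_i)$. Then for $x>0$,
\[
\P(Y\ge\E Y+x)\le\exp\Big(-\frac{x^2}{2(k\tau^2+2\E Y+x/3)}\Big).
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 5.5]{BLM}}]\label{thm:gauss}
If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then
$\E e^{xf(g)}\le\exp(x\E f(g)+x^2L^2/2)$ for all real $x$.
\end{theorem}

\begin{theorem}[Berry--Esseen; {\cite[Section XVI.5]{Fel}}]\label{thm:BE}
If $Y_j$ are independent and centered and $\sum_j\E Y_j^2=\tau^2>0$, then, with an
absolute constant $C_{BE}$,
\[
\sup_y\P\Big(\Big|\sum_jY_j-y\Big|\le u\Big)\le\frac u\tau+
\frac{C_{BE}}{\tau^3}\sum_j\E|Y_j|^3\qquad(u\ge0).
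\]
\end{theorem}

\subsection{Sparse sub-Gaussian Random Variables}

\begin{definition}\label{def:X}
Fix a random variable $Z$ with $\E Z=0$, $\E Z^2=1$, $\P(Z=0)=0$ and
$\E e^{xZ}\le e^{\kappa x^2}$ for some $\kappa$ and all real $x$. Put
\[
\mu=\E Z^4,\qquad a=\max_y\P(Z=y)<1,\qquad p_*=\frac1{1+a}.
\]
For $0<p\le1$, let $X=\xi Z$, where $\xi$ is Bernoulli$(p)$ and independent of $Z$.
The $k\times n$ matrix $\Omega$ has i.i.d.\ entries distributed as $X$. Its columns
are $\omega_j$, and
\[
s=pk,\qquad \pi(t)=\P(\|\omega_1\|\le t).
\]
\end{definition}

Up to normalization, this is the class of matrices in \cite{AA}. Note that
$\pi(t)\ge\pi(0)=(1-p)^k$. Below, $X_1,X_2,\dots$ are independent copies of $X$.

\begin{lemma}\label{lem:ratio}
Let $S,G\succeq0$ be $r\times r$ matrices, $\lambda>0$, $J\subset\{1,\dots,n\}$ and
$v=\sum_{j\in J}X_ju_j$. Then
\[
\E\frac{v^*Sv}{\lambda+v^*Gv}\ge
\frac{p\sum_{j\in J}u_j^*Su_j}
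{\lambda+p\tr G+2p\|G\|+\mu\max_{j\in J}u_j^*Gu_j}.
\]
Moreover, $\operatorname{Var}(v^*Sv)\le(\mu+2)p\|S\|\tr S$.
\end{lemma}
\begin{proof}
Let $\tilde S=(u_i^*Su_j)_{i,j\in J}$, and define $\tilde G$ likewise. These matrices
are positive semidefinite, and their traces and norms do not exceed those of $S$
and $G$. We have $\E v^*Sv=p\tr\tilde S$ and
\begin{align*}
\E(v^*Sv)(v^*Gv)&=p^2\tr\tilde S\tr\tilde G+2p^2\tr(\tilde S\tilde G)
+(p\mu-3p^2)\sum_j\tilde S_{jj}\tilde G_{jj}\\
&\le p\tr\tilde S\,\big(p\tr\tilde G+2p\|G\|+\mu\max_j\tilde G_{jj}\big).
\end{align*}
Taking $G=S$ gives the variance bound. The first claim follows from the
Cauchy--Schwarz inequality $(\E A)^2\le\E(A/B)\,\E(AB)$ with $A=v^*Sv$ and
$B=\lambda+v^*Gv$.
\end{proof}

The next proof linearizes a square with a Gaussian vector, as in \cite{HKZ}.

\begin{lemma}\label{lem:mgf}
If $B$ has $n$ rows, $\|B\|\le1$ and $y\in\R^k$ is a unit vector, then
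\[
\E\exp\big(\|B^*\Omega^*y\|^2/(8\kappa)\big)\le\exp(p\|B\|_F^2).
\]
Consequently, for $r\le k$ and $M>0$,
\begin{equation}\label{eq:upper}
\P(\|V^*\Omega^*y\|^2>16\kappa s)\le e^{-s},\qquad
\P(\|\Omega V\|>M\sqrt k)\le(5e)^ke^{-M^2k/(32\kappa)}.
\end{equation}
\end{lemma}
\begin{proof}
The function $L(x)=\log(1-p+pe^{\kappa x})$ is convex and vanishes at $0$. Hence
$\sum_iL(y_i^2x)\le L(x)$. Also $\E e^{xX}\le e^{L(x^2)}$. Let $b_j^*$ be the rows of $B$, let
$g$ be standard Gaussian, and let $D=\sum_j\xi_jb_jb_j^*\preceq I$ with independent
Bernoulli$(p)$ variables $\xi_j$. The expectation in the lemma equals
\[
\E\exp\frac{\pr g{B^*\Omega^*y}}{2\sqrt\kappa}
\le\E\exp\sum_jL\Big(\frac{\pr g{b_j}^2}{4\kappa}\Big)
=\E e^{g^*Dg/4}=\E\det(I-D/2)^{-1/2}\le\E e^{\tr D/2}.
\]
The last term is at most $\exp(p\sum_j(e^{\|b_j\|^2/2}-1))\le\exp(p\|B\|_F^2)$.
Markov's inequality with $B=V$ gives the first part of Eq.~\eqref{eq:upper}. For the second
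part, take in addition a union bound over a $1/2$-net of the unit sphere of $\R^k$.
\end{proof}

\begin{lemma}\label{lem:double}
If $x\ge0$ and $x+8\mu\le s/(32\mu)$, then $\pi(\sqrt{x+8\mu})\ge2\pi(\sqrt x)$.
\end{lemma}
\begin{proof}
The Paley--Zygmund and Markov inequalities give
$\P(1/2\le Z^2\le8\mu)\ge1/(8\mu)$. Let $D$ count the entries of $\omega_1$ whose
squares lie in $[1/2,8\mu]$. Summing over the $k$ entries and using
$D\le2\|\omega_1\|^2$, we get
\[
\frac s{8\mu}\,\pi(\sqrt x)\le\E\big[D\,\mathbf1_{\{\|\omega_1\|^2\le x+8\mu\}}\big]
\le2(x+8\mu)\,\pi(\sqrt{x+8\mu}).\qedhere
\]
\end{proof}

\subsection{A Potential for the Small Eigenvalues}

Fix $\lambda>0$ and an integer $h\ge1$. For an $r\times r$ matrix $W\succeq0$, put
$Y_i=iI-W/\lambda$ and
\[
F(W)=\sum_{i=1}^h2^{-i}\tr(Y_i)_+,\quad
S(W)=\sum_{i=1}^h2^{-i}\min\{(Y_i)_+,1\},\quad
G(W)=\big(I+(Y_h)_-\big)^{-1}.
\]
The minimum acts on the eigenvalues. The potential $F$ ignores all eigenvalues
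above $h\lambda$, yet it obeys an update rule of Sherman--Morrison type.

\begin{lemma}\label{lem:pot}
Write $S=S(W)$ and $G=G(W)$.
\begin{enumerate}
\item[(a)] $\tr S\le F(W)\le2\tr S$ and $2^{-h}P_0\preceq S\preceq I$, where $P_0$ is the
spectral projection of $W$ for $[0,(h-1)\lambda]$.
\item[(b)] $0\preceq G\preceq I$ and $GWG\preceq h\lambda G$. If $z\ge2h\lambda$ and $W$ has $N$
eigenvalues smaller than $z$, then $\tr G\le N+2\lambda r/z$.
\item[(c)] For every $v\in\R^r$,
\[
F(W+vv^*)\le F(W)-\frac{v^*Sv}{\lambda+v^*Gv}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are statements about a single eigenvalue $\lambda x$ of $W$. For (a), use
$(i-x)_+=\sum_{l=1}^i\min\{(l-x)_+,1\}$. For (b), note that $1+(x-h)_+$ is always at least
$x/h$, and is at least $x/2$ when $x\ge2h$.

For (c), let $0\preceq T\preceq I$, $B\succeq0$ and $R=I+B$. For an orthogonal projection
$P$,
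\begin{align*}
\tr T(P-R^{-1})&=\tr\big[R^{-1/2}TR^{-1/2}\,(R^{1/2}PR^{1/2}-I)\big]\\
&\le\tr(R^{1/2}PR^{1/2}-I)_+=\tr PB.
\end{align*}
The inequality holds because $0\preceq R^{-1/2}TR^{-1/2}\preceq I$. The last equality
holds because the non-zero eigenvalues of $R^{1/2}PR^{1/2}$ are those of $PRP$,
and they are at least $1$. Rearranging and maximizing over $P$ gives
\begin{equation}\label{eq:trace}
\tr(T-B)_+\le\tr T(I+B)^{-1}.
\end{equation}
Now take $Y=Y_i$, $T=\min\{Y_+,1\}$, $w=v/\sqrt\lambda$ and $B=Y_-+ww^*$. The matrix
$G_i=(I+Y_-)^{-1}$ satisfies $G_iT=TG_i=T$ and $G_i\preceq G$. Subadditivity of
$\tr(\cdot)_+$, Eq.~\eqref{eq:trace} and the Sherman--Morrison formula give
\[
\tr(Y-ww^*)_+\le\tr(Y_+-T)+\tr T(I+B)^{-1}
=\tr Y_+-\frac{w^*Tw}{1+w^*G_iw}.
\]
Replace $G_i$ by $G$, multiply by $2^{-i}$ and sum over $i$.
\end{proof}

\section{Sharp metric conservation of sparse sub-Gaussian matrices}\label{sec:main}

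The aim of this section is to show that the lower tail of $\sigma_U(\Omega)$ is
accounted for by short columns. For small $p$ we reveal the rows one at a time.
Lemmas \ref{lem:few} and \ref{lem:mean} show that few small singular values remain
after most rows have been revealed. Lemmas \ref{lem:fixed} and \ref{lem:column} bound
the distance from a column to the image of a subspace. In Lemma \ref{lem:sparse} we
show that the remaining rows remove small singular vectors much faster than they
remove zero columns, unless those vectors are carried by short columns. Lemmas
\ref{lem:net} and \ref{lem:dense} treat $p$ bounded away from zero.

Several ingredients are borrowed. Lemma \ref{lem:few} uses a truncated form of the
barrier method of \cite{BSS}, as developed for random rows in \cite{SV,Yas}. The
reduction to distances and the compressible--incompressible decomposition come from
\cite{RV}; the latter is also the method of \cite{AA}. Characteristic functions are a
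classical tool for small ball estimates \cite{Hal}. A common set of
$\mathcal O(1/p)$ problematic coordinates, like the set $A_m$ below, is obtained for
SparseStack by a different argument in \cite{Ber}.

The results are related as follows.
\begin{center}
\begin{tikzpicture}[x=2cm,y=0.9cm]
\node (a) at (0,1) {L \ref{lem:few}};
\node (b) at (1,1) {L \ref{lem:mean}};
\node (c) at (2,1) {L \ref{lem:fixed}};
\node (d) at (3,1) {L \ref{lem:column}};
\node (e) at (4,1) {L \ref{lem:sparse}};
\node (f) at (2,0) {L \ref{lem:net}};
\node (g) at (4,0) {L \ref{lem:dense}};
\node (h) at (5,0.5) {T \ref{thm:main}};
\draw[->] (a)--(b); \draw[->] (b)--(c); \draw[->] (c)--(d);
\draw[->] (d)--(e); \draw[->] (c)--(g); \draw[->] (f)--(g);
\draw[->] (e)--(h); \draw[->] (g)--(h);
\end{tikzpicture}
\end{center}

In all the lemmas of this section, $0<\e<1/2$ and $r=\dim U\le(1-\e)k$. Constants are
positive and depend only on the law of $Z$, on $\e$, and on the parameters $\eta,p_0$
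when the statement contains them. Constants denoted by a lowercase $c$ are at most
$1$, and numbered constants are local to a proof. Since $k\ge s$, a large $s$ forces a
large $k$. Put
\[
v_i=\sum_j\Omega_{ij}u_j,\qquad W_m=\sum_{i\le m}v_iv_i^*,
\]
so that $\sigma_U(\Omega)^2=\lambda_{\min}(W_k)$. Let $N_m(z)$ be the number of
eigenvalues of $W_m$ smaller than $z$. It is non-increasing in $m$.

\begin{lemma}[Few small singular values]\label{lem:few}
For $0<\eta\le1$ there are $c,C$ such that, if $s\ge C$, then
$\P(N_k(cs)>\eta/p)\le e^{-ck}$.
\end{lemma}
\begin{proof}
We first obtain the conclusion with a fixed positive probability and then amplify it.

\medskip\noindent\textbf{Step 1:}
Let $m_0=\lfloor(1-\e/2)k\rfloor$, $T=p\tr(W_{m_0}+I)^{-1}$ and $\nu=\mu+3$. The
variables $v_i^*(W_{m_0+1}+I)^{-1}v_i$, $i\le m_0+1$, are identically distributed and
have sum at most $r$. By the Sherman--Morrison formula and Lemma \ref{lem:ratio} with
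$S=G=(W_{m_0}+I)^{-1}$ and $\lambda=1$,
\[
\E\frac T{T+\nu}\le\frac r{m_0+1}\le1-\frac\e2 .
\]
Thus $\E[\nu/(T+\nu)]\ge\e/2$. Hence $T\le K:=4\nu/\e$ with probability at least $\e/4$.

\medskip\noindent\textbf{Step 2:}
Put $g=4K/\eta$ and $\Delta=p/(1+4K+2(\mu+2)g)$. For $m\ge m_0$, define
\[
y_m=-1+(m-m_0)\Delta,\qquad
\Phi_m=\sum_{i=1}^r\frac1{\max\{\lambda_i(W_m)-y_m,\,1/g\}}.
\]
Then $\Phi_{m_0}\le T/p$. Suppose that $\Phi_m\le2K/p$. Let $E$ be spanned by the
eigenvectors of $W_m$ with eigenvalue greater than $y_m+1/g$, and let $d=r-\dim E$.
Let $G$ equal $(W_m-y_{m+1}I)^{-1}$ on $E$ and $0$ on $E^\perp$. Since
$\Delta\le1/(2g)$,
\[
\|G\|\le2g,\qquad p\tr G\le4K,\qquad gd+\tr G\le\Phi_m+\Delta\tr G^2 .
\]
Apply Cauchy interlacing to the compression of $W_{m+1}$ to $E$. The $d$ smallest
eigenvalues of $W_{m+1}$ contribute at most $g$ each, so
\[
\Phi_{m+1}\le gd+\tr G-\frac{v_{m+1}^*G^2v_{m+1}}{1+v_{m+1}^*Gv_{m+1}}.
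\]
By Lemma \ref{lem:ratio}, the fraction has conditional expectation at least
$\Delta\tr G^2$. Therefore $\Phi_m$, stopped when it first exceeds $2K/p$, is a
non-negative supermartingale. By Step 1 and the maximal inequality,
$\Phi_k\le2K/p$ with probability at least $\e/8$. On this event
$N_k(y_k)\le\Phi_k/g\le\eta/(2p)$. For large $s$ we also have $y_k\ge\e k\Delta/4$,
which is a constant multiple of $s$.

\medskip\noindent\textbf{Step 3:}
Let $D=\lfloor\eta/p\rfloor+1$. The lemma is trivial if $D>r$. Otherwise let $\Psi\ge0$
be the average of the $D$ smallest eigenvalues of $W_k$. On the event of Step 2,
$\Psi\ge y_k/2$. Hence $\E\Psi\ge2c_1s$ for some $c_1$. By Ky Fan's principle,
\[
k-\Psi/p=\sup_{S}\sum_{i=1}^k\big(1-v_i^*Sv_i/p\big),
\]
where $S$ runs over a countable dense subset of $\{0\preceq S\preceq I/D,\ \tr S=1\}$.
The summands are centered and at most $1$. By Lemma \ref{lem:ratio} their variances are
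at most $(\mu+2)/(pD)\le(\mu+2)/\eta$. Theorem \ref{thm:bou} with $x=c_1k$ gives
$\P(\Psi\le c_1s)\le e^{-c_2k}$. Finally, $N_k(c_1s)>\eta/p$ implies $\Psi<c_1s$.
\end{proof}

From now on $k_0=\lceil(1-\e/2)k\rceil$. For large $k$ we have $k-k_0\ge\e k/4$. For
$m\ge k_0$ we have $m\ge k/2$ and $r\le(1-\e/2)m$. Thus each lemma, once proved, applies
with $\e/2$ to any $m\ge k_0$ rows of $\Omega$. In particular, there is $c_\eta$ such
that, for large $s$, the event
\[
\GG_\eta=\{N_{k_0}(c_\eta s)\le\eta/p\}
\]
has probability at least $1-e^{-c_\eta k}$. It depends only on the first $k_0$ rows. By
Lemma \ref{lem:pot}(b), if $2h\lambda\le c_\eta s$, then on $\GG_\eta$
\begin{equation}\label{eq:trG}
p\tr G(W_m)\le\eta+2\lambda/c_\eta\qquad(k_0\le m\le k).
\end{equation}

\begin{lemma}[Expected number of small singular values]\label{lem:mean}
There are $c,C$ such that, if $s\ge C$, then $\E N_k(cs)\le ke^{-cs}$.
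\end{lemma}
\begin{proof}
Take $\eta=\lambda=1$ and $h=\lceil cs\rceil+1$, with $c$ small enough for
Eq.~\eqref{eq:trG} to apply. Lemmas \ref{lem:ratio} and \ref{lem:pot} show that on
$\GG_1$, for $k_0\le m<k$,
\[
\E[F(W_{m+1})\mid v_1,\dots,v_m]\le(1-c'p)F(W_m),
\]
where $c'$ does not depend on $c$. Also $F(W_{k_0})\le2r$ and
$N_k(cs)\le2^hF(W_k)$. Hence
\[
\E N_k(cs)\le2^{h+1}re^{-c'\e s/4}+r\,\P(\GG_1^c).
\]
This is at most $ke^{-cs}$ when $c$ is small and $s$ is large.
\end{proof}

In the next two lemmas $H=\Omega U\subset\R^k$. Both are trivial if $U=\{0\}$.

\begin{lemma}[Distance from a fixed sparse vector]\label{lem:fixed}
There are $q,c,C$ for which the following holds.
\begin{enumerate}
\item[(a)] If $s\ge C$ and $y\in\R^k$ is fixed with $\nnz(y)\le\e s/4$, then
$\P(\dist(y,H)^2<q\|y\|^2)\le e^{-cs}$.
\item[(b)] If $\beta>0$ and $s$ is large enough in terms of $\beta$, then with
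probability at least $1-e^{-ck}$ at most $\beta k$ indices $i$ satisfy
$\dist(e_i,H)^2<q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ be a set of $k-k_0$ row indices. Let $N_R$ count the eigenvalues of
$\sum_{i\notin R}v_iv_i^*$ below $z=c_1s$. By Lemmas \ref{lem:few} and \ref{lem:mean},
we can choose $c_1$ so that
\[
\E N_R\le ke^{-c_1s},\qquad\P(N_R>1/p)\le e^{-c_1k}.
\]
Let $E$ be spanned by the eigenvectors with eigenvalue at least $z$, and put
$H_R=\Omega VE$. Let $\Pi$ project onto the orthogonal complement of $H_R$ in $H$.
Then $\tr\Pi\le N_R$.

Let $y$ be a unit vector supported in $R$, and let $w=V^*\Omega^*y$. For $x\in E$,
separating the rows in $R$ from the others gives
\[
\|y-\Omega Vx\|^2\ge(1-\pr wx)^2+z\|x\|^2\ge\frac z{z+\|w\|^2}.
\]
Moreover $\dist(y,H)^2=\dist(y,H_R)^2-y^*\Pi y$. With $2q=c_1/(c_1+16\kappa)$, we obtain
\begin{equation}\label{eq:alt}
\dist(y,H)^2<q\quad\Longrightarrow\quad
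\|V^*\Omega^*y\|^2>16\kappa s\ \text{ or }\ y^*\Pi y>q .
\end{equation}

For (a), assume $\|y\|=1$ and choose $R$ containing its support. A permutation of the
rows in $R$ preserves the law of $\Omega$, leaves $E$ unchanged and permutes the diagonal
of $\Pi$. Thus $\E\Pi_{ii}\le\E N_R/|R|\le(4/\e)e^{-c_1s}$ for $i\in R$. Since
$y^*\Pi y\le\sum_{i:y_i\ne0}\Pi_{ii}$, Eqs.~\eqref{eq:upper} and \eqref{eq:alt} bound
the probability by $e^{-s}+se^{-c_1s}/q$.

For (b), the events $\|v_i\|^2>16\kappa s$ are independent and have probability at most
$e^{-s}$. More than $\beta k/2$ of them occur with probability at most
$2^ke^{-\beta sk/2}\le e^{-k}$. Cover the row indices by $\lceil4/\e\rceil$ sets $R$. If
$N_R\le1/p$, at most $1/(pq)=k/(sq)$ indices $i\in R$ have $\Pi_{ii}>q$. For large $s$,
these number at most $\beta k/2$ in total. Apply Eq.~\eqref{eq:alt} with $y=e_i$.
\end{proof}

\begin{lemma}[Distance from a random column]\label{lem:column}
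Let $\omega$ be distributed as $\omega_1$ and independent of $\Omega$. There are $c,C$
such that, if $C/k\le p\le c$, then
\[
\P\big(\dist(\omega,H)<c\min\{\|\omega\|,\sqrt s\}\big)\le e^{-cs}(1-p)^k.
\]
\end{lemma}
\begin{proof}
Let $q$ and $c_1$ be the constants $q,c$ of Lemma \ref{lem:fixed}. Choose
$0<\theta\le\e/4$ with $\theta\log(e/\theta)\le c_1/2$. Chernoff's bound gives
$\P(\nnz(\omega)\le\theta s)\le e^{-s}(e/\theta)^{\theta s}$. Conditioning on $\omega$
and using Lemma \ref{lem:fixed}(a), we get
\begin{equation}\label{eq:col1}
\P\big(\nnz(\omega)\le\theta s,\ \dist(\omega,H)^2<q\|\omega\|^2\big)
\le e^{-s-c_1s/2}.
\end{equation}

Put $\beta=\theta/24$. Since $\P(Z=0)=0$, there is $K$ with
$\E e^{-KqZ^2/2}\le\beta$. Fix $\Omega$ in the event of Lemma \ref{lem:fixed}(b), and let
$Q$ project onto $H^\perp$. Then $Q_{ii}\ge q$ for all but at most $\beta k$ indices. Let
$\varphi$ be the characteristic function of $Z$, let $g$ be standard Gaussian in $\R^k$,
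and set $f(g)=\sum_i\operatorname{Re}\varphi(\sqrt K(Qg)_i)$. For complex $x$ we have
$|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$. Therefore
\[
\E_\omega e^{\nnz(\omega)-K\|Q\omega\|^2/2}
=\E_g\prod_{i=1}^k\Big(1-p+ep\,\varphi\big(\sqrt K(Qg)_i\big)\Big)
\le e^{-s+8ps}\,\E_ge^{epf(g)}.
\]
The function $f$ is $\sqrt{Kk}$-Lipschitz because $|\varphi'|\le1$. Its mean is
$\sum_i\E e^{-KQ_{ii}Z^2/2}\le2\beta k$. By Theorem \ref{thm:gauss}, the right side is at
most
\[
\exp\big(-s+\theta s/4+(8+4K)ps\big)\le e^{-s+\theta s/2}
\]
when $p$ is small. Markov's inequality now gives
\begin{equation}\label{eq:col2}
\P\big(\nnz(\omega)>\theta s,\ \dist(\omega,H)^2\le\theta s/(2K)\big)
\le e^{-s-\theta s/4}+e^{-c_1k}.
\end{equation}
For small $p$ we have $e^{-c_1k}\le e^{-2s}$ and $(1-p)^k\ge e^{-s-ps}$. Adding
Eqs.~\eqref{eq:col1} and \eqref{eq:col2} completes the proof.
\end{proof}

We apply these estimates to the subspaces $U^{(j)}=\{x-x_je_j:x\in U\}$, which have
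dimension at most $r$. The image $\Omega U^{(j)}$ is independent of $\omega_j$, and
\begin{equation}\label{eq:dist}
|x_j|\,\dist(\omega_j,\Omega U^{(j)})\le\|\Omega x\|\qquad(x\in U).
\end{equation}
Let $J_\eta=\{j:\ell_j\ge1-\eta\}$. This set has at most $r/(1-\eta)$ elements. In what
follows $r\ge1$.

\begin{lemma}[Small density]\label{lem:sparse}
For $0<\eta<1$ there are $c,C$ such that, if $C/k\le p\le c$ and $0<t\le c\sqrt s$, then
\begin{equation}\label{eq:refined}
\P(\sigma_U(\Omega)\le t)\le1-\big(1-\pi(Ct)\big)^{|J_\eta|}+\eta\,r\,\pi(Ct).
\end{equation}
\end{lemma}
\begin{proof}
It suffices to prove Eq.~\eqref{eq:refined} for $\eta\le\e/8$, with $J_{2\eta}$ in place
of $J_\eta$ and $15\eta$ in place of the last $\eta$. Set
\[
L=\frac4\e,\qquad\Lambda=2L+\frac{18L}{\eta^3},\qquad
\alpha=\frac1{2(\mu+2)\Lambda},\qquad\GG=\GG_{\alpha/4},\qquad
\lambda_0=\frac{\alpha\,c_{\alpha/4}}8 .
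\]
We use the potential with $\lambda=\min\{t^2,\lambda_0\}$ and
$h=\lceil t^2/\lambda\rceil+1$. Then
\[
t^2\le(h-1)\lambda,\qquad h\lambda\le3t^2,\qquad0\le h-2\le t^2/\lambda_0 .
\]
The constant $c$ is chosen last, small enough for each of its uses below, and $s$ is
taken large. Write $S_m=S(W_m)$ and $G_m=G(W_m)$. By Eq.~\eqref{eq:trG},
$p\tr G_m\le\alpha/2$ on $\GG$ for $m\ge k_0$. Define
\[
A_m=\{j:u_j^*G_mu_j>\alpha\},\qquad f_m=\E\big[\mathbf1_\GG F(W_m)\big],\qquad
d_m=\E\Big[\mathbf1_\GG\sum_{j\notin A_m}u_j^*S_mu_j\Big].
\]
Steps 1 and 2 treat the coordinates outside and inside $A_m$. Step 3 finds an $m$
close to $k$ for which $d_m$ is negligible, and Step 4 finds a short column.

\medskip\noindent\textbf{Step 1:}
Condition on the first $m$ rows, where $k_0\le m<k$, and assume $\GG$. Then
$p|A_m|\le p\tr G_m/\alpha\le1/2$. Hence row $m+1$ vanishes on $A_m$ with probability
at least $1/2$, independently of its other entries. On that event apply Lemma
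\ref{lem:pot}(c) and Lemma \ref{lem:ratio}, with $J$ the complement of $A_m$. The
denominator in Lemma \ref{lem:ratio} is at most
$\alpha/8+\alpha/2+\alpha+\mu\alpha\le(\mu+2)\alpha$. Off that event, $F$ does not
increase. Therefore
\begin{equation}\label{eq:decay}
f_{m+1}\le f_m-\Lambda p\,d_m .
\end{equation}

\medskip\noindent\textbf{Step 2:}
Let $\Omega^{m}$ consist of the first $m\ge k_0$ rows of $\Omega$, and let
$\omega_j^{m}$ be its columns. For $j\in A_m$, the vector $x=VG_mu_j\in U$ satisfies
$x_j>\alpha$. By Lemma \ref{lem:pot}(b), $\|\Omega^mx\|^2\le h\lambda x_j$. Thus
Eq.~\eqref{eq:dist} gives
\[
\dist(\omega_j^m,\Omega^mU^{(j)})^2\le3t^2/\alpha .
\]
Let $\BB_{j,m}$ be the event in Lemma \ref{lem:column} for $\omega_j^m$ and
$\Omega^mU^{(j)}$, and let $c_1$ be the constant there. Put
\[
t_1=c_1^{-1}\sqrt{3/\alpha}\;t,\qquad\pi_1=\pi(t_1).
\]
For small $c$ we have $t_1^2<s/2\le pm$. Consequently,
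\begin{equation}\label{eq:short}
j\in A_m\quad\Longrightarrow\quad
\|\omega_j^m\|\le t_1\ \text{ or }\ \BB_{j,m}\text{ occurs}.
\end{equation}
The last $k-m$ entries of a column vanish with probability $(1-p)^{k-m}$, and
$\pi_1\ge(1-p)^k$. Hence
\begin{equation}\label{eq:pm}
\P(\|\omega_j^m\|\le t_1)\le(1-p)^{m-k}\pi_1,\qquad
\P(\BB_{j,m})\le e^{-c_1s/2}(1-p)^{m-k}\pi_1 .
\end{equation}
Since $F\le2\tr S$ and $u_j^*S_mu_j\le\ell_j$, it follows that
\begin{equation}\label{eq:split}
f_m\le2d_m+2\sum_j\ell_j\P(j\in A_m)\le2d_m+4r(1-p)^{m-k}\pi_1 .
\end{equation}

\medskip\noindent\textbf{Step 3:}
Let $w_m=(1-p)^{L(k-m)}$, so that $w_m\ge(1-Lp)w_{m+1}$. By Eqs.~\eqref{eq:decay} and
\eqref{eq:split},
\[
w_{m+1}f_{m+1}-w_mf_m\le
p\,w_{m+1}\big(4Lr(1-p)^{m-k}\pi_1-(\Lambda-2L)d_m\big).
\]
Sum over $k_0\le m<k$. Since $L(k-k_0)\ge k$, we have
$w_{k_0}f_{k_0}\le2r(1-p)^k\le2r\pi_1$. Also
$p\sum_mw_{m+1}(1-p)^{m-k}\le1/(1-p)\le2$. Thus
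\[
p\sum_{m=k_0}^{k-1}w_{m+1}d_m\le\frac{(2+8L)r\pi_1}{\Lambda-2L}
\le\frac{\eta^3r\pi_1}2 .
\]
For $p\le\eta$ and large $s$ we have $\lceil\eta/p\rceil\le2\eta/p\le k-k_0$. The last
$\lceil\eta/p\rceil$ weights in the sum are at least $1-L\eta\ge1/2$. Hence there is a
deterministic $m\ge k_0$ such that
\begin{equation}\label{eq:m}
d_m\le\eta^2r\pi_1,\qquad(1-p)^{m-k}\le\frac1{1-2\eta}\le1+4\eta\le2 .
\end{equation}

\medskip\noindent\textbf{Step 4:}
Fix this $m$ and let $T=\{j:\|\omega_j^m\|\le t_1\}$. The indices belong to $T$
independently, each with probability at most $(1+4\eta)\pi_1$. We discard four events.
\begin{enumerate}
\item $\GG$ fails. For small $p$ and large $k$, this has probability at most
$\eta(1-p)^k\le\eta r\pi_1$.
\item $\BB_{j,m}$ occurs for some $j$ with $\ell_j>\alpha$. By Eqs.~\eqref{eq:pm} and
\eqref{eq:m}, this has probability at most
$2(r/\alpha)e^{-c_1s/2}\pi_1\le\eta r\pi_1$.
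\item $\sum_{i\ne j\in T}\pr{u_i}{u_j}^2>\eta^2$. Since
$\sum_{i,j}\pr{u_i}{u_j}^2=r$, this has probability at most $4r\pi_1^2/\eta^2$.
Chebyshev's inequality and $t_1^2<s/2$ give $\pi_1\le4\mu/s$, so the probability is
at most $\eta r\pi_1$.
\item $\GG$ holds and $\sum_{j\notin A_m}u_j^*S_mu_j>2^{-h}\eta$. By Eq.~\eqref{eq:m},
this has probability at most $2^h\eta r\pi_1$.
\end{enumerate}
Suppose that none of them occurs and that $\sigma_U(\Omega)\le t$. Since
$W_m\preceq W_k$, the matrix $W_m$ has a unit eigenvector $x$ with eigenvalue at most
$t^2$. Lemma \ref{lem:pot}(a) gives $xx^*\preceq2^hS_m$, and so
$\sum_{j\notin A_m}\pr{u_j}x^2\le\eta$. Every $j\in A_m$ has $\ell_j>\alpha$, hence
$A_m\subset T$ by Eq.~\eqref{eq:short}. Thus $\sum_{j\in T}\pr{u_j}x^2\ge1-\eta$, and
the Gram matrix of $(u_j)_{j\in T}$ has norm at least $1-\eta$. Its off-diagonal part
has norm at most $\eta$. One of its diagonal entries is therefore at least $1-2\eta$,
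which means that $T$ meets $J_{2\eta}$.

Since $|J_{2\eta}|\le2r$, the probability that $T$ meets $J_{2\eta}$ is at most
$1-(1-\pi_1)^{|J_{2\eta}|}+8\eta r\pi_1$. Altogether,
\[
\P(\sigma_U(\Omega)\le t)\le1-(1-\pi_1)^{|J_{2\eta}|}+(2^h+11)\eta r\pi_1 .
\]
Finally, $t_1^2+8\mu(h-2)\le C_1^2t^2$ for a constant $C_1$ that does not depend on $c$.
For small $c$ this is at most $s/(32\mu)$. Applying Lemma \ref{lem:double} $h-2$ times
gives $2^{h-2}\pi_1\le\pi(C_1t)$, so $(2^h+11)\pi_1\le15\pi(C_1t)$.
\end{proof}

We turn to $p_0\le p\le p_*-\e$, where $p_0>0$ is fixed. In this range
\begin{equation}\label{eq:range}
1-p\ge pa+\e\ge\e .
\end{equation}
By Eq.~\eqref{eq:upper} there is $M\ge1$, depending only on $Z$ and $\e$, with the
following property. On any fixed subspace of dimension at most $k$, the norm of $\Omega$
exceeds $M\sqrt k$ with probability at most $(\e/2)^k\le2^{-k}(1-p)^k$.

\begin{lemma}[Vectors far from the coordinate axes]\label{lem:net}
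For $0<\eta,p_0<1$ there are $c,C$ for which the following holds. If $k\ge C$ and
$p_0\le p\le p_*-\e$, then outside an event of probability $e^{-ck}(1-p)^k$, every unit
$x\in U$ with $\|x\|_\infty^2\le1-\eta$ satisfies $\|\Omega x\|>c\sqrt k$.
\end{lemma}
\begin{proof}
Write $Y_x=\sum_jx_jX_j$. Condition on the $X_j$ with $|x_j|>\alpha$ and apply Theorem
\ref{thm:BE} to the others. This gives $C_0=C_0(Z,p_0)$ such that, for all
$\alpha,\rho>0$,
\begin{equation}\label{eq:BE}
\P(|Y_x|\le u)\le\frac{C_0(u+\alpha)}\rho\qquad\text{if}\quad
\sum_{j:|x_j|\le\alpha}x_j^2\ge\rho^2 .
\end{equation}

\medskip\noindent\textbf{Step 1:}
We claim that there are $\delta,c_1>0$ such that
$\P(|Y_x|\le\delta)\le1-p-2c_1$ for every unit $x$ with $\|x\|_\infty^2\le1-\eta$. Let
$\alpha_0=\e/(4C_0)$. If $\|x\|_\infty\le\alpha_0$, then Eq.~\eqref{eq:BE} gives
$\P(|Y_x|\le\alpha_0)\le\e/2\le1-p-\e/2$.

Otherwise, say $|x_1|>\alpha_0$, and let $Y'=Y_x-x_1X_1$. Then $\E Y'^2\ge p_0\eta$ and
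$\E Y'^4\le(3+\mu/p_0)(\E Y'^2)^2$. For $\delta^2<p_0\eta/2$, the Paley--Zygmund
inequality gives $\P(|Y'|>\delta)\ge\gamma:=1/(12+4\mu/p_0)$. Given $Y'$, the probability
that $|Y_x|\le\delta$ is at most
\[
\begin{cases}
1-p+\P(|Z|\le2\delta/\alpha_0)&\text{if }|Y'|\le\delta,\\
p\,\sup_y\P(|Z-y|\le\delta/\alpha_0)&\text{if }|Y'|>\delta .
\end{cases}
\]
As $\delta\to0$, these bounds tend to $1-p$ and $pa$, uniformly in $x$ and $p$. By
Eq.~\eqref{eq:range}, $\P(|Y_x|\le\delta)\le1-p-\gamma\e/2$ for small $\delta$. This
proves the claim.

Choose $K>0$ with $e^{-K\delta^2}\le c_1$. Then
$\E e^{-KY_x^2}\le1-p-c_1\le(1-p)e^{-c_1}$. With $\delta_1^2=\min\{1,c_1/(2K)\}$,
independence of the rows gives
\begin{equation}\label{eq:one}
\P(\|\Omega x\|\le\delta_1\sqrt k)\le e^{-c_1k/2}(1-p)^k .
\end{equation}

\medskip\noindent\textbf{Step 2:}
Discard the event $\|\Omega V\|>M\sqrt k$. Let $\rho=\delta_1/(8M)$, and choose
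$0<\alpha<1$ with $6e^4C_0M\alpha^\e/\rho\le\e/2$. Call a unit vector
\emph{incompressible} if it satisfies the condition in Eq.~\eqref{eq:BE}, and
\emph{compressible} otherwise. For incompressible $x$,
\[
\E e^{-Y_x^2/\alpha^2}=\int_0^\infty2ue^{-u^2}\P(|Y_x|\le\alpha u)\,du
\le\frac{2C_0\alpha}\rho .
\]
Thus $\P(\|\Omega x\|\le2\alpha\sqrt k)\le(2e^4C_0\alpha/\rho)^k$. The incompressible
vectors of $U$ contain an $(\alpha/M)$-net with at most $(3M)^k\alpha^{-(1-\e)k}$
points. So, outside an event of probability $(\e/2)^k$, all of them satisfy
$\|\Omega x\|>\alpha\sqrt k$.

\medskip\noindent\textbf{Step 3:}
A compressible $x\in U$ is within $\rho$ of its restriction to $\{j:|x_j|>\alpha\}$.
This set has at most $\alpha^{-2}$ elements. It lies in the fixed set
$\{j:\ell_j>\alpha^2\}$, which has at most $k\alpha^{-2}$ elements. Hence the
compressible vectors of $U$ are covered by $k^{C_1}$ balls of radius $2\rho$, for a
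constant $C_1$. Those with $\|x\|_\infty^2\le1-\eta$ therefore contain a $4\rho$-net of
at most that size. By Eq.~\eqref{eq:one}, outside an event of probability
$k^{C_1}e^{-c_1k/2}(1-p)^k$, all of them satisfy
$\|\Omega x\|>(\delta_1-4\rho M)\sqrt k=\delta_1\sqrt k/2$. Adding the three exceptional
probabilities completes the proof.
\end{proof}

\begin{lemma}[Large density]\label{lem:dense}
For $0<\eta,p_0<1$ there are $c,C$ such that Eq.~\eqref{eq:refined} holds whenever
$k\ge C$, $p_0\le p\le p_*-\e$ and $0<t\le c\sqrt s$.
\end{lemma}
\begin{proof}
Let $q$ and $c_1$ be the constants $q,c$ of Lemma \ref{lem:fixed}, and let
$\gamma=p_0\min\{c_1,\e/4\}$. Choose $K$ with $e\,\E e^{-KZ^2}\le\e\gamma/4$. Decreasing
$\eta$ strengthens the statement, so assume $\eta\le1/2$ and $16KM^2\eta\le\gamma/4$.
By Eq.~\eqref{eq:range},
\[
\E\big[e^{\nnz(\omega_j)}\mathbf1_{\{\|\omega_j\|^2\le16M^2\eta k\}}\big]
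\le e^{\gamma k/4}\big(1-p+ep\,\E e^{-KZ^2}\big)^k\le e^{\gamma k/2}(1-p)^k .
\]
Let $\BB_j$ be the event that $\|\omega_j\|^2\le16M^2\eta k$ and
$\dist(\omega_j,\Omega U^{(j)})^2<q\|\omega_j\|^2$. Given $\omega_j$, the second
condition has probability at most $e^{\nnz(\omega_j)-\gamma k}$. Indeed, this follows
from Lemma \ref{lem:fixed}(a) when $\nnz(\omega_j)\le\e s/4$, and otherwise the bound
exceeds $1$. Hence $\P(\BB_j)\le e^{-\gamma k/2}(1-p)^k$.

Discard the exceptional event of Lemma \ref{lem:net}. For each of the at most $2k$
indices $j\in J_\eta$, discard also $\BB_j$ and the event that the norm of $\Omega$ on
$U^{(j)}$ exceeds $M\sqrt k$. For large $k$, the total probability discarded is at most
$\eta(1-p)^k\le\eta r\pi(Ct)$.

Take $c$ no larger than $M\sqrt\eta$ and the constant of Lemma \ref{lem:net}. If a unit
$x\in U$ has $\|\Omega x\|\le t$, then $x_j^2>1-\eta$ for some $j$. This $j$ belongs to
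$J_\eta$, and
\[
\|\omega_j\|\le2\big(t+\|\Omega(x-x_je_j)\|\big)\le4M\sqrt{\eta k}.
\]
By Eq.~\eqref{eq:dist}, $\dist(\omega_j,\Omega U^{(j)})\le2t$. Since $\BB_j$ does not
occur, $\|\omega_j\|\le2t/\sqrt q$. Independence of the columns gives
Eq.~\eqref{eq:refined}.
\end{proof}

Lemmas \ref{lem:sparse} and \ref{lem:dense} together give the main result.

\begin{theorem}[Sharp lower tail on a subspace]\label{thm:main}
Let $\Omega$ be as in Definition \ref{def:X} and let $0<\e<1$. There is $C$, depending
only on $\e$ and the law of $Z$, with the following property. If $1\le r\le n$ and
\begin{equation}\label{eq:hyp}
k\ge(1+\e)r,\qquad C/k\le p\le p_*-\e,
\end{equation}
then for every $r$-dimensional subspace $U\subset\R^n$ and every $t\ge0$,
\begin{equation}\label{eq:main}
\P\Big(\min_{x\in U,\ \|x\|=1}\|\Omega x\|\le t\Big)\le
(1+\e)\,\P\Big(\min_{j\le r}\|\omega_j\|\le Ct\Big).
\end{equation}
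For $U=\operatorname{span}(e_1,\dots,e_r)$, the left side is at least
$\P(\min_{j\le r}\|\omega_j\|\le t)$.
\end{theorem}
\begin{proof}
The last assertion follows by taking $x=e_j$. For Eq.~\eqref{eq:main}, note that
$r\le(1-\e/2)k$, so the lemmas apply with $\e/2$. Let $\eta=\e^2/6$. Apply Lemma
\ref{lem:sparse}, and then Lemma \ref{lem:dense} with $p_0$ equal to the constant $c$ of
Lemma \ref{lem:sparse}. We obtain $c,C$ such that Eq.~\eqref{eq:refined} holds under
Eq.~\eqref{eq:hyp} for $0<t\le c\sqrt s$. This remains true when $C$ is increased.

Put $y=r\pi(Ct)$ and
\[
P=\P\Big(\min_{j\le r}\|\omega_j\|\le Ct\Big)=1-(1-\pi(Ct))^r\ge\frac y{1+y}.
\]
Since $|J_\eta|\le(1+2\eta)r$, Eq.~\eqref{eq:refined} gives
$\P(\sigma_U(\Omega)\le t)\le P+3\eta y$. If $y\le1/\e$, then
$3\eta y\le3\eta(1+1/\e)P\le\e P$. If $y>1/\e$, then $(1+\e)P\ge1$. In both cases
Eq.~\eqref{eq:main} holds.

The case $t=0$ follows by letting $t$ decrease to $0$. For $t>c\sqrt s$, Markov's
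inequality gives $P\ge\pi(Ct)\ge1-(Cc)^{-2}$. This is at least $1/(1+\e)$ for large $C$.
\end{proof}

\begin{remark}
For signs, the endpoint $p_*=2/3$ cannot be increased. If $U$ is spanned by
$e_1+e_2$, then $\P(\sigma_U(\Omega)=0)=((1-p)^2+p^2/2)^k$. For $p>2/3$ this is
exponentially larger than $(1-p)^k$.
\end{remark}

\begin{remark}
Eq.~\eqref{eq:refined} also shows which subspaces can attain the bound. If all
$\ell_j<1-\eta$, then only the term $\eta r\pi(Ct)$ remains.
\end{remark}

\begin{corollary}[Sharp number of rows]\label{cor:dim}
For $0<\e<1$ there are $c,C$ such that under Eq.~\eqref{eq:hyp}, for every
$r$-dimensional $U$,
\[
\P\big(\sigma_U(\Omega)\le c\sqrt{pk}\big)\le r(1-p)^{k/(1+\e)}.
\]
In particular, this probability is at most $\delta$ if Eq.~\eqref{eq:dim} holds.
Conversely, if $\P(\sigma_U(\Omega)=0)\le\delta\le1/2$ for every $r$-dimensional $U$,
then
\[
k\ge\max\Big\{r,\ \frac{\log(r/(2\delta))}{\log(1/(1-p))}\Big\}.
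\]
\end{corollary}
\begin{proof}
Choose $K$ with $\E e^{-KZ^2}\le\e^2/8$, and let $x^2=\e/(8K)$. Since $1-p\ge\e$,
\[
\pi(x\sqrt s)\le e^{Kx^2s}(1-p+p\e^2/8)^k\le e^{\e s/4}(1-p)^k .
\]
Take $c=x/C_1$, where $C_1$ is the constant of Theorem \ref{thm:main}. For large $s$, the
probability in question is at most
\[
2re^{\e s/4}(1-p)^k\le re^{\e s/2}(1-p)^k\le r(1-p)^{(1-\e/2)k}
\le r(1-p)^{k/(1+\e)}.
\]
For the converse, $k\ge r$ is clearly necessary. A coordinate subspace loses rank with
probability at least $y/(1+y)$, where $y=r(1-p)^k$. This forces $y\le2\delta$.
\end{proof}

\begin{remark}
The densities excluded by Eq.~\eqref{eq:hyp} at the upper end also need only
$(1+\e)r$ rows. If $1/4\le p\le1$ and $k\ge\max\{(1+\e)r,C\}$, then Lemma \ref{lem:few}
with $\eta=1/8$ gives $\P(\sigma_U(\Omega)<c\sqrt{pk})\le e^{-ck}$.
\end{remark}

\begin{corollary}[Exact probability of a loss of rank]\label{cor:rank}
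Fix $\e>0$. Uniformly over $n\ge r$, $k\ge(1+\e)r$ and $p\le p_*-\e$, as
$pk\to\infty$,
\[
\sup_{\dim U=r}\P(\sigma_U(\Omega)=0)=(1+o(1))\Big[1-\big(1-(1-p)^k\big)^r\Big].
\]
If $r\to\infty$ and $pk-\log r\to x\in\R$, the supremum tends to $1-\exp(-e^{-x})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} at $t=0$, with an arbitrarily small parameter in place of
$\e$. In the second statement $p^2k=s^2/k\to0$, so $r(1-p)^k\to e^{-x}$.
\end{proof}

\section{Application to approximated matrix decompositions}\label{sec:svd}

The randomized SVD of an $m\times n$ matrix $A$ computes a matrix $Q$ whose columns are
an orthonormal basis of the image of $A\Omega^*$. It then decomposes $QQ^*A$
\cite{HMT}. Let $\Delta_{r+1}(A)$ be the Frobenius distance from $A$ to the matrices of
rank at most $r$. The reduction below is standard \cite{HMT,CEMT}. The new part is the
probability bound.

\begin{theorem}\label{thm:svd}
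For $0<\e<1$ there is $C$, depending only on $\e$ and the law of $Z$, such that under
Eq.~\eqref{eq:hyp}, for every $m\times n$ matrix $A$ with $m\ge r$,
\[
\P\big(\|A-QQ^*A\|_F>C\Delta_{r+1}(A)\big)\le2r(1-p)^{k/(1+\e)}.
\]
Over matrices of rank $r$, the supremum of $\P(QQ^*A\ne A)$ lies between $P_0$ and
$(1+\e)P_0$, where $P_0=1-(1-(1-p)^k)^r$.
\end{theorem}
\begin{proof}
Let the columns of $V$ be $r$ leading right singular vectors of $A$, and let $U$ be their
span. Put $E=A-AVV^*$, so that $\|E\|_F=\Delta_{r+1}(A)$. If $\sigma_U(\Omega)>0$, the
matrix $Y=(V^*\Omega^*)^\dagger V^*$ satisfies $A-A\Omega^*Y=E-E\Omega^*Y$. Therefore
\[
\|A-QQ^*A\|_F\le\|A-A\Omega^*Y\|_F\le\|E\|_F+\|E\Omega^*\|_F/\sigma_U(\Omega).
\]
If $E\ne0$, apply Lemma \ref{lem:mgf} with $B=E^*/\|E\|_F$ to each row of $\Omega$. The
rows are independent, so
\[
\P\big(\|E\Omega^*\|_F^2>8\kappa(1+1/\e)s\|E\|_F^2\big)\le e^{-s/\e}\le(1-p)^k .
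\]
Together with Corollary \ref{cor:dim}, this proves the first claim. If $A$ has rank $r$,
then $QQ^*A=A$ exactly when $\sigma_U(\Omega)>0$. The second claim is therefore Theorem
\ref{thm:main} at $t=0$.
\end{proof}

For example, $k=\lceil(1+\e)r\rceil$ and $p=(\log r)/r$ give the error
$\mathcal O(\Delta_{r+1}(A))$ with probability tending to one; apply the theorem with
$\e/2$. Forming $A\Omega^*$ then takes $(1+\e+o(1))\nnz(A)\log r$ multiplications on
average. The parameters in the corresponding example of \cite{AA} have orders
$k=r\log r$ and $p=r^{-1/3}$.

\section*{Conclusion}

For a sparse i.i.d.\ sub-Gaussian matrix with $k\ge(1+\e)r$ rows, the worst-case lower
tail on an $r$-dimensional subspace is that of the shortest of $r$ columns. The
comparison loses a factor $1+\e$ in the probability and a constant factor in the
threshold. It determines the leading constant in the required number of rows and the
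asymptotic probability of a loss of rank.

We have not optimized the constant $C$, and the proof does not give practical values for
it. Finding its best dependence on $\e$, and an analogue of Theorem \ref{thm:main} for
$k-r=o(r)$, are natural next questions.

\end{document}
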